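# An inverse theorem for cover-based bounds on the numerical rank of Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to bound the numerical rank of a Gaussian kernel is to cover the data by boxes that have few long sides and to add up the contributions of the boxes. We prove a converse, which holds for every compact set, at every accuracy and in every ambient dimension. Suppose that the kernel has rank $r$ up to accuracy $\eta$, and let $L=\log(r/\eta)$. Then some box-cover certifies, by Taylor expansions alone, the rank bound $\exp(L^{3/2+o(1)})$ at accuracy $3\eta$. The exponent improves to $1+o(1)$ when $\eta$ is polynomially small in $r$. At a fixed accuracy, we also determine the worst-case loss in $\mathbb R^m$. The best cover-based bound is at most $(r/\eta)^{O(\log m/\log\log m)}$, and the order of this exponent is optimal.

**Keywords:** Gaussian kernel, numerical rank, box-cover, inverse theorem, manifold learning

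## 1. Introduction

Kernel methods for dimensionality reduction rely on two assumptions. The geometric assumption is that the data are locally close to low-dimensional flat pieces. The spectral assumption is that the affinity kernel has few significant eigenvalues.

Bermanis, Wolf and Averbuch [5], continuing [4], proposed to derive the second assumption from the first. They cover the data by boxes with few long sides and sum the ranks of the boxes. The fast Gauss transform and its variants [9,15] use the same principle algorithmically, with one truncated expansion per cluster. Later rank bounds address high ambient dimensions [14], smooth manifolds [1] and algebraic varieties [2]. The bounds in [2] come from global polynomial relations and involve no cover.

These works derive low rank from geometry. They leave open whether covers explain low rank in general, or whether a set can have a very small Gaussian rank although none of its box-covers gives a useful bound. The question is mainly of interest in high dimensions, where even a unit ball needs exponentially many balls of radius $1/2$ to cover it.

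In this paper, we show that low Gaussian rank forces an efficient box-cover. No smoothness, algebraicity or sampling assumption is made. With $L$ as in the abstract, a short argument gives a cover-based bound whose logarithm is $O(L\min\{L,\log m\})$. We replace the first factor in the minimum by $L^{1/2+o(1)}$ at every accuracy, and by $L^{o(1)}$ at high accuracy. At a fixed accuracy, we replace the second factor by $\log m/\log\log m$ and show that this is optimal. We do not know whether the dimension-free exponent $3/2$ is optimal.

The closest inverse result that we know of is due to Diakonikolas and Kane [7]. They cover the near-zero set of a codimension-$k$ space of degree-$d$ forms by small balls, for a sufficiently small tolerance. The number of balls is necessarily exponential in $k^{1/d}$. Flat pieces avoid this exponential cost, and our tolerance may be a constant. Constant tolerance is the main difficulty, since the approximation error is then much larger than the correlations from which the cover has to be recovered.

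Section 2 defines the ranks and the cover-based bound. Section 3 states the main results and proves the upper bounds. Section 4 gives examples that establish the lower bound, and discusses what remains open.

## 2. Problem setup

Let $\mathcal M\subset\mathbb R^m$ be a nonempty compact set, and let $g_\varepsilon(x,y)=e^{-\|x-y\|^2/\varepsilon}$. By rescaling the data we assume that $\varepsilon=2$, and we write $g=g_2$. Logarithms are natural. The letters $C,c$ denote positive absolute constants whose values may change.

For a finite dataset $M\subset\mathcal M$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $(g(x,y))_{x,y\in M}$. Its numerical rank at threshold $\delta$ is $\#\{j:\lambda_j\ge\delta\lambda_1\}$. Denote by $\rho_\delta(\mathcal M)$ the supremum of this number over all datasets. This is the quantity that the manifold bounds in [5] address.

The kernel satisfies $g(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where
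$$
\Phi(x)=e^{-\|x\|^2/2}\Big(\frac{x^\alpha}{\sqrt{\alpha!}}\Big)_{\alpha\in\mathbb N_0^m}\in\ell^2 .
$$
Norms of linear combinations of these unit vectors depend only on $g$, so we may change the origin and the orthonormal coordinates freely. The numbers $\Phi_\alpha(x)^2$ form the joint distribution of independent Poisson variables $\alpha_i$ with means $x_i^2$.

**Definition 2.1.** The *uniform rank* $r_\eta(\mathcal M)$ at accuracy $0<\eta<1$ is the least dimension of a subspace $W\subset\ell^2$ such that $\operatorname{dist}(\Phi(x),W)\le\eta$ for all $x\in\mathcal M$.

Proposition 2.1 relates the two notions of rank. Comparisons of this type between Kolmogorov widths and worst-case eigenvalues are known; see [13].

**Proposition 2.1.** *Let $0<\delta\le1/2$ and $\rho=\rho_\delta(\mathcal M)$. Then $\rho\le3r_{\sqrt\delta}(\mathcal M)$. Conversely, $r_\eta(\mathcal M)<2\rho$ whenever $(4\delta\rho)^{1/4}\le\eta<1$.*

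**Proof.** Let $r=r_{\sqrt\delta}(\mathcal M)$. For a dataset of $n$ points, the eigenvalues sum to $n$ and $\sum_{j>r}\lambda_j\le\delta n$. Hence $\lambda_1\ge n/(2r)$, and at most $2r$ indices $j>r$ satisfy $\lambda_j\ge\delta\lambda_1$.

If $r_\eta(\mathcal M)\ge2\rho$, choose $2\rho$ points successively so that each feature vector is at distance greater than $\eta$ from the span of the previous ones. Their kernel matrix has determinant greater than $\eta^{4\rho}$. Its trace is $2\rho$, so its first $\rho$ eigenvalues have product at most $2^\rho$, and each of the others is below $2\rho\delta$. Thus $\eta^4<4\delta\rho$. □

### 2.1. Box-based bounds

In [4,5], a box with sides $q_j$ is assigned the cost $\prod_j(\lfloor\kappa q_j\rfloor+1)$, where $\kappa=\frac2\pi\sqrt{\varepsilon^{-1}\log(1/\delta)}$. Sides shorter than $1/\kappa$ are free in this formula, and for that reason it is not always an upper bound. Two points at distance $1/(2\kappa)$ have cost $1$, but their eigenvalue ratio is $\tanh(\pi^2/(32\log(1/\delta)))$, which exceeds $\delta$ when $\delta\le1/10$.

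We therefore measure a box by the number of Taylor terms that it requires. We also allow a group of sides to be replaced by a Euclidean ball, since enclosing a high-dimensional ball in a cube greatly increases its diameter.

**Definition 2.2.** A *box* is a set $Q=x_Q+B_1+\dots+B_p$, where $\mathbb R^m=E_1\oplus\dots\oplus E_p$ is an orthogonal decomposition and $B_i$ is the centered ball of radius $q_i\ge0$ in $E_i$. Choose orthonormal coordinates adapted to this decomposition. The *cost* $h_\eta(Q)$ is the least size of a set $\mathcal A$ of multi-indices such that
$$
\sum_{\alpha\notin\mathcal A}\Phi_\alpha(x-x_Q)^2\le\eta^2\qquad\text{for all }x\in Q .
$$

For a given $\eta$, the cost depends only on the radii $q_i$ and the dimensions of the $E_i$.

**Definition 2.3.** The *best cover-based bound* $b_\eta(\mathcal M)$ is the minimum of $\sum_{Q\in\mathcal C}h_\eta(Q)$ over all finite covers $\mathcal C$ of $\mathcal M$ by boxes.

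Taking the sum of the local Taylor subspaces gives the direct inequality
$$
r_\eta(\mathcal M)\le b_\eta(\mathcal M). \tag{2.1}
$$

## 3. Inverse cover-based bounds

Throughout this section, $0<\eta\le1/10$ and
$$
r=r_\eta(\mathcal M),\qquad T=\log(1/\eta),\qquad L=\log(r/\eta),\qquad B=L/T .
$$
Theorem 3.1 is the converse of Eq. (2.1).

**Theorem 3.1.** *Every nonempty compact set $\mathcal M\subset\mathbb R^m$ satisfies the following bounds.*

1. $\log b_{3\eta}(\mathcal M)\le CL^{3/2}\log L$. *If $T\le\sqrt L$, the factor $\log L$ can be omitted.*
2. $\log b_{3\eta}(\mathcal M)\le CL(\log L)^2\exp\big(3\sqrt{\log L\,\log B}\big)$.
3. $\log b_{3\eta}(\mathcal M)\le CTL\,\dfrac{\log m}{\log\log m}$ *for $m\ge16$.*

The first two bounds do not involve $m$. The second is $L^{1+o(1)}$ whenever $B=L^{o(1)}$, for example when $r\le\eta^{-a}$ with $a$ fixed. Theorem 3.2 shows that the third is optimal at every fixed accuracy. It also rules out a dimension-free bound of the form $CL$.

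**Theorem 3.2.** *For every sufficiently large $m$, there is a compact smooth manifold $\mathcal M\subset\mathbb R^m$ such that*
$$
\log b_{3\eta}(\mathcal M)\ge cL\,\frac{\log m}{\log\log m}
\qquad\text{whenever}\qquad e^{-\sqrt m/\log m}\le\eta\le\tfrac1{10}.
$$

In terms of the numerical rank, the inverse theorem applies as soon as $\rho_\delta$ is below $1/\delta$ by a sufficiently large constant factor. Section 4.2 shows that such a condition is necessary.

**Corollary 3.3.** *Fix $0<\eta\le1/10$. If $\rho=\rho_\delta(\mathcal M)\le\eta^4/(4\delta)$, then $\log b_{3\eta}(\mathcal M)\le C_\eta(\log2\rho)^{3/2}$, where $C_\eta$ depends only on $\eta$.*

**Proof.** Proposition 2.1 gives $r<2\rho$. Apply the first part of Theorem 3.1, and note that $L$ is bounded in terms of $\eta$ if $T>\sqrt L$. □

The rest of this section proves Theorem 3.1. Section 3.1 replaces the approximating subspace by a short list of data points. Section 3.2 reduces the construction of boxes to covers by neighborhoods of subspaces. Sections 3.3 and 3.4 construct these covers, and Section 3.5 combines them. Theorem 3.2 is proved in Section 4.1.

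### 3.1. Landmarks

Lemma 3.4 is a regularized form of the determinant argument for volumetric spanners [6]. See [12] for related kernel designs.

**Lemma 3.4.** *Let $X$ be a nonempty compact set, let $0<\beta<1$, and let $s\ge r_\beta(X)$ be an integer. There is a list $Y$ of $4s$ points of $X$, called landmarks, such that every $x\in X$ has a representation*
$$
\Phi(x)=\sum_{y\in Y}c_y\Phi(y)+e_x,\qquad \sum_{y\in Y}c_y^2+\frac{\|e_x\|^2}{4\beta^2}\le1. \tag{3.1}
$$
*Consequently, for $\|\zeta\|\le1$,*
$$
\langle\zeta,\Phi(x)\rangle^2\le\sum_{y\in Y}\langle\zeta,\Phi(y)\rangle^2+4\beta^2. \tag{3.2}
$$
*If $\beta\le e^{-2}$, then also $\operatorname{dist}(x,\operatorname{span}Y)\le\sqrt5\,\beta$.*

**Proof.** Put $\lambda=4\beta^2$. For $y_1,\dots,y_{4s}\in X$, with repetitions allowed, let $S=\sum_i\Phi(y_i)\Phi(y_i)^{\mathsf T}$ and $A=\lambda I+S$. By compactness, we can choose the points to maximize $\det(I+S/\lambda)$.

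The eigenvalues of $S$ after the first $s$ sum to at most $4s\beta^2$. Hence the numbers $\ell_i=\langle\Phi(y_i),A^{-1}\Phi(y_i)\rangle$ satisfy $\sum_i\ell_i=\operatorname{tr}(SA^{-1})\le2s$. Choose $i$ with $\ell_i\le1/2$, and let $A_i=A-\Phi(y_i)\Phi(y_i)^{\mathsf T}$.

Replacing $y_i$ by $x$ produces the determinant $\det(A_i/\lambda)\big(1+\langle\Phi(x),A_i^{-1}\Phi(x)\rangle\big)$. Maximality and the Sherman–Morrison formula therefore give
$$
\langle\Phi(x),A^{-1}\Phi(x)\rangle\le\langle\Phi(x),A_i^{-1}\Phi(x)\rangle\le\frac{\ell_i}{1-\ell_i}\le1 .
$$
This is Eq. (3.1) with $c_y=\langle\Phi(y),A^{-1}\Phi(x)\rangle$ and $e_x=\lambda A^{-1}\Phi(x)$. The Cauchy–Schwarz inequality gives Eq. (3.2).

Finally, use coordinates adapted to $V=\operatorname{span}Y$. The vectors $\Phi(y)$ vanish at every multi-index that involves a coordinate of $V^\perp$. The squared norm of $\Phi(x)$ on these multi-indices is $1-e^{-\operatorname{dist}(x,V)^2}$. Hence $\operatorname{dist}(x,V)^2\le-\log(1-4\beta^2)\le5\beta^2$. □

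Apply Eq. (3.2) to $\mathcal M$ with $\zeta=\Phi(x)$. Some landmark satisfies $g(x,y)^2\ge1/(8r)\ge e^{-L}$. Thus $\mathcal M$ is covered by at most $e^L$ balls of radius $\sqrt L$. Since $b_{3\eta}$ is subadditive, we can treat these balls separately and add $L$ to the logarithm of the resulting bound.

From now on, $X$ is the intersection of $\mathcal M$ with one such ball, and the origin is the center of the ball. We fix a list $Y$ of $4r\le e^L$ landmarks of $X$ at accuracy $\eta$. All points of $X$, including the landmarks, have norm at most $\sqrt L$.

Lemma 3.5 shows that a direction in which a data point is large is visible in some landmark.

**Lemma 3.5.** *Let $x\in X$, let $\gamma\in\mathbb R^m$ be a unit vector, and suppose that $a=|\langle\gamma,x\rangle|\ge4$. Then some $y\in Y$ satisfies $|\langle\gamma,y\rangle|\ge\frac a3e^{-L/a^2}$.*

**Proof.** Take $\gamma$ as the first coordinate vector. Let $j=\lceil a^2/2\rceil$, and let $\Pi$ project onto the multi-indices with $\alpha_1\ge j$. Chebyshev's inequality gives $\|\Pi\Phi(x)\|^2\ge3/4$. By Eq. (3.2) with $\zeta=\Pi\Phi(x)/\|\Pi\Phi(x)\|$, some $y\in Y$ satisfies
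$$
e^{-L}\le\|\Pi\Phi(y)\|^2\le\frac{\langle\gamma,y\rangle^{2j}}{j!}\le\Big(\frac{e\langle\gamma,y\rangle^2}{j}\Big)^j .
$$
Hence $\langle\gamma,y\rangle^2\ge\frac{a^2}{2e}e^{-2L/a^2}$. □

### 3.2. Slabs and boxes

**Definition 3.1.** A *$\theta$-slab of dimension $d$* is the set of points within distance $\theta$ of a linear subspace of dimension at most $d$.

By Lemma 3.4, $X$ lies in one $\sqrt5\eta$-slab of dimension $\min\{4r,m\}$. We call it the *final slab*.

**Lemma 3.6.** *Let $\theta_0=\sqrt L$, $\theta_1,\dots,\theta_{p-1}>0$ and $\theta_p=\sqrt5\eta$. Suppose that, for each $1\le i\le p$, the set $X$ is covered by $N_i$ $\theta_i$-slabs of dimension $d_i$. Then*
$$
\log b_{3\eta}(X)\le\sum_{i=1}^p\big[\log N_i+j(\theta_{i-1})\log(d_i+1)\big], \tag{3.3}
$$
*where*
$$
j(\theta)=2\theta^2+2T+\log p\quad(\theta\ge1),\qquad
j(\theta)=\frac{1+2T+\log p}{2\log(1/\theta)}\quad(\theta<1).
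$$

**Proof.** Choose one subspace $V_i$ from each cover, and put $U_i=V_1+\dots+V_i$, with $U_0=\{0\}$. Let $E_i=U_i\cap U_{i-1}^\perp$ for $i\le p$, and let $E_{p+1}=U_p^\perp$. A point of $X$ that lies in all the chosen slabs has a component of norm at most $\theta_{i-1}$ in $E_i$. Thus $\prod_iN_i$ boxes with these radii cover $X$.

In each box, keep the monomials whose degree is at most $j(\theta_{i-1})$ in $E_i$ for every $i\le p$, and zero in $E_{p+1}$. Their number is at most $\prod_i(d_i+1)^{j(\theta_{i-1})}$.

The degree in $E_i$ is a Poisson variable with mean at most $\theta_{i-1}^2$. A Poisson variable with mean at most $\theta^2$ exceeds $j$ with probability at most $\exp(\theta^2(e^a-1)-aj)$ for every $a>0$. Take $a=1$ if $\theta\ge1$, and $a=2\log(1/\theta)$ otherwise. Each of the first $p$ truncations then discards mass at most $\eta^2/p$. The last one discards at most $5\eta^2$. The total is below $(3\eta)^2$. □

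Using only the final slab gives the basic estimate
$$
\log b_{3\eta}(\mathcal M)\le6L\min\{L,\log(m+1)\}. \tag{3.4}
$$

To improve it, we need subspaces of much smaller dimension. Lemma 3.7 supplies the candidates. It reweights points by squares of linear forms, a device also used by Barak, Kothari and Steurer [3]. We write $P_V^\perp$ for the orthogonal projection onto $V^\perp$.

**Lemma 3.7.** *Let $(a_y)_{y\in Y}$ and $(a'_y)_{y\in Y'}$ be finite lists in the unit ball of a Hilbert space, with $|Y'|\ge2$. Let $n\ge1$ and $D>0$. One can assign a subspace $V(y_1,\dots,y_i)$ of dimension at most $e^D$ to every sequence in $Y'$ of length $0\le i<n$, with the following property. For every $(y_1,\dots,y_n)\in(Y')^n$, the vectors $z_i=P^\perp_{V(y_1,\dots,y_{i-1})}a'_{y_i}$ satisfy*
$$
\sum_{y\in Y}\prod_{i=1}^n\langle z_i,a_y\rangle^2\le|Y|e^{-nD}. \tag{3.5}
$$
*The number of subspaces is at most $|Y'|^n$.*

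**Proof.** Suppose that $z_1,\dots,z_i$ have been defined. Let $\omega(y)=\prod_{l\le i}\langle z_l,a_y\rangle^2$ and $Z_i=\sum_{y\in Y}\omega(y)$. The operator $\sum_y\omega(y)a_ya_y^{\mathsf T}$ has trace at most $Z_i$. Define $V(y_1,\dots,y_i)$ as the span of its eigenvectors whose eigenvalues exceed $e^{-D}Z_i$. This subspace has dimension at most $e^D$. Every possible $z_{i+1}$ is orthogonal to it and has norm at most one, so $Z_{i+1}\le e^{-D}Z_i$. □

These subspaces depend only on the sequences of landmarks. We will show that a data point far from all of them would produce a sequence that violates Eq. (3.5).

### 3.3. Thick slabs at arbitrary accuracy

The correlations supplied by Lemma 3.5 are small, and a product of several of them is far below $\eta$. Therefore Eq. (3.2) cannot detect such a product. Instead, we regard the approximation in Eq. (3.1) as an entire function and differentiate it repeatedly. After each differentiation we move the evaluation point to a penalized maximum, in the spirit of Ekeland's variational principle [8]. The logarithmic gradient at that point is close to $x$, even when the value of the function is much smaller than the approximation error.

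**Proposition 3.8.** *Let $\theta>0$ and an integer $n\ge1$ satisfy*
$$
200\,n\Big(\frac L{\theta^2}+\log L\Big)\le\theta^2\le L. \tag{3.6}
$$
*Then $X$ is covered by at most $e^{nL}$ $\theta$-slabs of dimension $e^{2L/n}$.*

**Proof.** Put $w=2L/\theta^2+\log L$. Eq. (3.6) implies
$$
\theta^2\ge200,\qquad n\le L,\qquad n(w+2\log L)\le\theta^2/64. \tag{3.7}
$$
Apply Lemma 3.7 with $Y'=Y$, $a_y=a'_y=y/\sqrt L$ and $D=2L/n$. Suppose that some $x\in X$ is at distance greater than $\theta$ from all the resulting subspaces.

Take the coefficients $c_y$ of $x$ from Eq. (3.1), and let $f=\sum_yc_y\Phi(y)$. Then $\|f\|\le2$ and $\langle f,\Phi(x)\rangle\ge1/2$. Define
$$
F(\xi)=\sum_{y\in Y}c_ye^{\langle y,\xi\rangle-\|y\|^2/2}=\sum_\alpha f_\alpha\frac{\xi^\alpha}{\sqrt{\alpha!}} .
$$
This function is entire, and $|F(\xi)|\le2e^{\|\xi\|^2/2}$ on $\mathbb C^m$.

For real vectors $z_1,\dots,z_i$ of norm at most one, with $i\le n$, write $F_i=\partial_{z_1}\cdots\partial_{z_i}F$. Cauchy's estimate for $F(\xi+\sum_ls_lz_l)$ on the polydisc $|s_l|\le L^{-2}$ gives
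$$
|F_i(\xi)|\le2L^{2i}e^{(\|\xi\|+1/L)^2/2}\le3L^{2i}e^{\|\xi\|^2/2}\qquad(\|\xi\|\le2\sqrt L). \tag{3.8}
$$
Let $K\subset\mathbb R^m$ be the closed ball with center $x$ and radius $\theta/4$, and let
$$
M_i=\max_{\xi\in K}\ |F_i(\xi)|\exp\Big(-\frac{\|\xi\|^2}2-\frac{\|\xi-x\|^2}2\Big).
$$
We choose landmarks $y_1,\dots,y_n$ successively so that the vectors $z_i$ of Lemma 3.7 give
$$
M_i\ge\tfrac12e^{-iw}. \tag{3.9}
$$
For $i=0$, this follows by taking $\xi=x$.

Suppose that Eq. (3.9) holds for some $i<n$. By Eq. (3.8), the maximized function is at most $3L^{2i}e^{-\theta^2/32}$ on the boundary of $K$. By Eq. (3.7), this is less than $\frac12e^{-iw}$. Hence the maximum is attained at an interior point $\xi$ with $F_i(\xi)\ne0$. At that point,
$$
\nabla F_i(\xi)=F_i(\xi)\,v,\qquad v=2\xi-x,\qquad\|v-x\|\le\theta/2 .
$$
Let $V=V(y_1,\dots,y_i)$. Since $\|P_V^\perp x\|>\theta$, we have $\|P_V^\perp v\|\ge\theta/2\ge1$. Put $\gamma=P_V^\perp v/\|P_V^\perp v\|$. The distance from $P_V^\perp x$ to the line $\mathbb R\gamma$ is at most $\theta/2$, so
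$$
\langle\gamma,x\rangle^2=\langle\gamma,P_V^\perp x\rangle^2\ge3\theta^2/4 .
$$
Lemma 3.5 provides $y_{i+1}\in Y$ with $|\langle\gamma,y_{i+1}\rangle|\ge e^{-2L/\theta^2}$. For $z_{i+1}=P_V^\perp y_{i+1}/\sqrt L$, we get
$$
|\langle z_{i+1},v\rangle|=\frac{\|P_V^\perp v\|\,|\langle\gamma,y_{i+1}\rangle|}{\sqrt L}\ge e^{-w}.
$$
Since $F_{i+1}(\xi)=\langle z_{i+1},v\rangle F_i(\xi)$, it follows that $M_{i+1}\ge e^{-w}M_i$. This proves Eq. (3.9) for all $i\le n$.

On the other hand, for real $\xi$,
$$
F_n(\xi)e^{-\|\xi\|^2/2}=\sum_{y\in Y}c_y\,g(y,\xi)\prod_{i=1}^n\langle z_i,y\rangle .
$$
The Cauchy–Schwarz inequality and Eq. (3.5) give $M_n^2\le L^n|Y|e^{-2L}\le L^ne^{-L}$. Together with Eqs. (3.9) and (3.7), this yields
$$
L\le n(2w+\log L)+\log4\le L/32+\log4,
$$
which is impossible for $L\ge200$. □

### 3.4. Thin slabs at high accuracy

When $T$ is large, products of correlations can be detected directly. In this case we apply Lemma 3.7 in the feature space of a wider kernel, which allows the argument to be iterated.

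Write $\Phi^\sigma(x)=\Phi(\sqrt\sigma x)$. If $n\sigma\le1$, the map $\Phi(x)\mapsto\Phi^\sigma(x)^{\otimes n}\otimes\Phi^{1-n\sigma}(x)$ preserves inner products. Apply it to Eq. (3.1), and pair the result with $z_1\otimes\dots\otimes z_n\otimes\Phi^{1-n\sigma}(x)$. For $x\in X$ and $\|z_i\|\le1$, we obtain
$$
\prod_{i=1}^n\langle z_i,\Phi^\sigma(x)\rangle^2\le\sum_{y\in Y}\prod_{i=1}^n\langle z_i,\Phi^\sigma(y)\rangle^2+4\eta^2. \tag{3.10}
$$

Assume in this section that $T\ge10$, and put
$$
B'=1+\frac{2\log(8r)}{2T-3}\le B\Big(1+\frac4T\Big).
$$
For $4/T\le\sigma\le1$ and $\psi\ge0$, call a compact set $X'\subset X$ *$(\sigma,\psi)$-small* if the uniform rank of $\sqrt\sigma X'$ at accuracy $e^{2-\sigma T}$ is at most $e^{\psi\sigma T}$. The set $X$ is $(1,B')$-small.

**Lemma 3.9.** *Let $k\ge2$ be an integer and $4/T\le\sigma\le1/k$. Every $(k\sigma,\psi)$-small set $X'$ is a union of at most $e^{2kT}$ sets that are $(\sigma,B'(\psi+4))$-small.*

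**Proof.** Put
$$
u=\sigma T,\qquad w=(\psi+4)u,\qquad D=B'w,\qquad n=\lfloor(2T-3)/w\rfloor .
$$
If $n=0$, then $e^D\ge4r$. By Eq. (3.10) with one factor, every $\Phi^\sigma(x)$ is within $2\eta\le e^{2-u}$ of the span of $\Phi^\sigma(Y)$. Hence $X'$ itself has the required property.

Suppose that $n\ge1$. Since $w\ge4u$ and $n\ge(2T-3)/(2w)$, we have
$$
n\sigma\le1,\qquad nD\ge nw+\log(8r).
$$
Let $Y'\subset X'$ be a list such that $\sqrt{k\sigma}\,Y'$ is a list of landmarks of $\sqrt{k\sigma}\,X'$ at accuracy $e^{2-ku}$, with $|Y'|\le4e^{k\psi u}\le e^{kw}$. Apply Lemma 3.7 to the lists $\Phi^\sigma(Y)$ and $\Phi^\sigma(Y')$. It gives at most $e^{knw}\le e^{2kT}$ subspaces of dimension at most $e^D$. It suffices to show that every $\Phi^\sigma(x)$, $x\in X'$, is within $e^{2-u}$ of one of them.

Suppose that this fails for $x$, and let $V$ be any of the subspaces. Put $a=\|P_V^\perp\Phi^\sigma(x)\|>e^{2-u}$ and $\gamma=P_V^\perp\Phi^\sigma(x)/a$. The argument that proves Eq. (3.10), applied to $Y'$ with $k$ factors, gives
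$$
a^{2k}\le\sum_{y\in Y'}\langle\gamma,\Phi^\sigma(y)\rangle^{2k}+4e^{4-2ku}.
$$
The last term is at most $a^{2k}/2$. Hence some $y\in Y'$ satisfies $\langle\gamma,\Phi^\sigma(y)\rangle^2\ge a^2e^{-\psi u}/3$, and therefore
$$
\langle P_V^\perp\Phi^\sigma(y),\Phi^\sigma(x)\rangle^2\ge a^4e^{-\psi u}/3\ge e^{-w}.
$$
Make this choice successively for $V=V(y_1,\dots,y_i)$, $0\le i<n$. Eqs. (3.10) and (3.5) then give
$$
e^{-nw}\le4re^{-nD}+4e^{-2T}\le\big(\tfrac12+4e^{-3}\big)e^{-nw},
$$
a contradiction. □

**Proposition 3.10.** *Let $T\ge10$ and $3\eta\le\theta\le1/T$, and let $R\ge1$ be an integer. Then $X$ is covered by at most $\exp(4RT^{1+1/R})$ $\theta$-slabs of dimension $\theta^{-CRB^{R+1}}$.*

**Proof.** Let $\tau=\log(1/\theta)$. If $T<6\tau$, the final slab suffices, because $4r\le e^{BT}\le\theta^{-6B}$.

Otherwise, choose an integer $q\ge1$ such that $u=2^{-q}T$ lies in $[3\tau,6\tau)$. In particular, $u\ge4$. Let $R'=\min\{R,q\}$, and split $q$ into $R'$ nearly equal positive integers. This gives a factorization $2^q=k_1\cdots k_{R'}$ with $2\le k_i\le2T^{1/R}$.

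Apply Lemma 3.9 with these factors in turn. We obtain at most $\exp(4RT^{1+1/R})$ sets that cover $X$ and are $(2^{-q},\psi)$-small, where
$$
\psi\le(1+4R')(B')^{R'+1}\le5e^4RB^{R+1}.
$$
The last inequality uses $R'+1\le T$. By the last part of Lemma 3.4, each of these sets lies within distance
$$
\sqrt{5\cdot2^q}\,e^{2-u}\le e^2\sqrt T\,\theta^3\le\theta
$$
of a subspace of dimension at most $4e^{\psi u}\le4\theta^{-6\psi}$. □

### 3.5. Proof of Theorem 3.1

By Eq. (3.4), we may assume that $L$ exceeds a large absolute constant. Each part applies Lemma 3.6 with $p\le C\log L$. We first estimate the contributions of two sequences of covers to Eq. (3.3).

*The thick sequence.* Let $\Theta=\max\{T,20\sqrt L\}$. Use the values $\theta_i^2=2^{-i}L$, $i\ge1$, as long as $\theta_i^2\ge\Theta$. For each of them, apply Proposition 3.8 with
$$
n_i=\Big\lfloor\min\Big\{\theta_i,\ \frac{\theta_i^2}{200(L/\theta_i^2+\log L)}\Big\}\Big\rfloor .
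$$
We have $n_i\ge1$, since $\theta_i^2\ge20\sqrt L$ and $L$ is large. Also $j(\theta_{i-1})\le C\theta_i^2$. The $i$-th term of Eq. (3.3) is therefore at most
$$
n_iL+C\theta_i^2L/n_i\le C\big(\theta_iL+L^2/\theta_i^2+L\log L\big).
$$
Summing the two geometric series gives a total of at most $CL^{3/2}$. The last thickness $\theta_*$ satisfies $\theta_*^2<2\Theta$. If the sequence is empty, this holds with $\theta_*=\theta_0$.

*The thin sequence.* Suppose that $T>\sqrt L$ and that the preceding thickness is $\theta_*\ge1$. Apply Proposition 3.10 with the thicknesses $L^{-1},L^{-2},L^{-4},\dots$, as long as they are at least $3\eta$. Then use the final slab. There are at most $C\log L$ covers, and each has $\log N_i\le4RT^{1+1/R}$. The products $j(\theta_{i-1})\log(d_i+1)$ are bounded as follows.

- For the first cover, the product is at most $C(\theta_*^2+T)RB^{R+1}\log L$.
- For each later cover from Proposition 3.10, we have $\theta_i=\theta_{i-1}^2$ and $j(\theta_{i-1})\le CT/\log(1/\theta_{i-1})$. The product is at most $CTRB^{R+1}$.
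- For the final slab, $\theta_{p-1}^2<3\eta$, so $j(\theta_{p-1})\le C$. The product is at most $CL=CTB$.

Thus the thin sequence contributes at most
$$
CR\big(T^{1+1/R}+(\theta_*^2+T)B^{R+1}\big)\log L. \tag{3.11}
$$

*Part 1.* Start with the thick sequence. If $T\le\sqrt L$, follow it by the final slab, which contributes at most $C\Theta L\le CL^{3/2}$.

If $T>\sqrt L$, follow it by the thin sequence, with $\theta_*^2\le40T$. For $T\le L^{3/4}$, take $R=1$. Then Eq. (3.11) is at most $C(T^2+L^2/T)\log L$. For $T>L^{3/4}$, take $R=2$. Then it is at most $C(T^{3/2}+L^3/T^2)\log L$. Both expressions are at most $CL^{3/2}\log L$.

*Part 2.* Let $\Lambda=\exp\sqrt{\log L\,\log B}$. If $T\le\sqrt L$, then $\Lambda^3\ge L$, and Eq. (3.4) suffices. Otherwise, use only the thin sequence, with $\theta_*^2=L$ and
$$
R=\Big\lceil\min\Big\{\log L,\ \sqrt{\log L/\log B}\Big\}\Big\rceil .
$$
If $B=1$, the minimum is understood to be $\log L$. Since $B\le\Lambda$, we have $B^{R+1}\le B^2\Lambda\le\Lambda^3$. Also $T^{1/R}\le\max\{e,\Lambda\}$. Hence Eq. (3.11) is at most $CL(\log L)^2\Lambda^3$.

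*Part 3.* Let $u=\frac1{10}\log\log m$. If $u<1$ or $L<16u$, Eq. (3.4) suffices. Otherwise, put $\theta^2=L/u\ge16$. We approximate each $x\in X$ by matching pursuit [11] over the landmarks.

Suppose that $\operatorname{dist}(x,V)>\theta$, and let $\gamma$ be the direction of $P_V^\perp x$. Lemma 3.5 gives $y\in Y$ with $|\langle\gamma,y\rangle|\ge\theta e^{-u}/3$. Since $\|y\|^2\le L$,
$$
\operatorname{dist}(x,V+\mathbb Ry)^2\le\Big(1-\frac{e^{-2u}}{9u}\Big)\operatorname{dist}(x,V)^2 .
$$
Start from $V=\{0\}$, and note that $Le^{-u}\le\theta^2$. The distance becomes at most $\theta$ within $n=\lceil9u^2e^{2u}\rceil\le C\sqrt{\log m}$ steps. Hence $X$ is covered by at most $e^{nL}$ $\theta$-slabs of dimension $n$, whose subspaces are spanned by landmarks.

Lemma 3.6, applied to this cover and the final slab, gives
$$
\log b_{3\eta}(X)\le nL+CL\log(n+1)+C\Big(\frac Lu+T\Big)\log(m+1)\le CTL\,\frac{\log m}{\log\log m}. \qquad\square
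$$

## 4. Examples and discussion

### 4.1. Optimality of the bound in $\mathbb R^m$

**Example 1.** *Rank-one matrices.* Let $m$ be large, $n=\lfloor\sqrt m\rfloor$ and $t=\lfloor n/\log n\rfloor$. Consider the smooth manifold
$$
\mathcal M=\{\sqrt t\;u\otimes v:\ u,v\in S^{n-1}\}\subset\mathbb R^{n^2}\subset\mathbb R^m .
$$
As in [2], the relations between the monomials on this manifold reduce the rank of the kernel. We show that boxes cannot reproduce the whole reduction.

**Proof of Theorem 3.2.** In the stated range, $T\le t$. Truncating $\Phi$ at total degree $4t$ discards mass at most $e^{(e-1)t-4t}\le\eta^2$. On $\mathcal M$, a monomial of degree $j$ is a multiple of a degree-$j$ monomial in $u$ times a degree-$j$ monomial in $v$. Hence
$$
r\le\binom{n+4t}{4t}^2,\qquad L\le Ct\log\log n\le Cn\,\frac{\log\log n}{\log n}.
$$
It remains to prove that $\log b_{3\eta}(\mathcal M)\ge cn$.

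We use the following concentration inequality for the uniform measure on $S^{n-1}\times S^{n-1}$, whose Ricci curvature is $n-2$ (see [10, Chapter 2]). A $\lambda$-Lipschitz function exceeds its mean by at least $a>0$ with probability at most $\exp(-(n-2)a^2/(2\lambda^2))$.

Let $U$ be a subspace of dimension at most $n^2/4$. The function $\|P_U(u\otimes v)\|$ is $\sqrt2$-Lipschitz, and its mean square is at most $1/4$. It is at least $\sqrt3/2$ whenever $\sqrt t\,u\otimes v$ is within $\sqrt t/2$ of $U$. Thus the $\sqrt t/2$-slab around $U$ has measure at most $e^{-(n-2)/30}$.

Every box has cost at least one, so it suffices to consider covers by fewer than $e^{(n-2)/30}$ boxes. Such a cover contains a box $Q$ that lies in none of these slabs. In particular, $Q$ is not within $\sqrt t/2$ of any affine subspace of dimension at most $\Delta=\lfloor n^2/8\rfloor$.

Let $q_i$ and $d_i\ge1$ be the radii and dimensions of the balls that form $Q$. Call $i$ *long* if $q_i^2/d_i>t/(4\Delta)$. Either the long indices have total dimension greater than $\Delta$, or the other indices satisfy $\sum q_i^2>t/4$. In both cases,
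$$
\sum_id_i\min\Big\{\frac{q_i^2}{d_i},\frac t{4\Delta}\Big\}\ge\frac t4 .
$$
Therefore $Q-x_Q$ contains a point $x$ with $\|x\|^2=t/4$ and $x_l^2\le t/(4\Delta)$ in every adapted coordinate.

Under the distribution $\Phi_\alpha(x)^2$, the total degree $|\alpha|$ lies in $[t/8,t/2]$ with probability at least $1-16/t$. Given $|\alpha|=j$, the distribution is multinomial with cell probabilities at most $1/\Delta$. Hence each multi-index in this range of degrees has probability at most
$$
j!\,\Delta^{-j}\le(t/\Delta)^{t/8}\le n^{-t/8}.
$$
A set $\mathcal A$ that is admissible at accuracy $3\eta$ has probability at least $0.91$. Consequently $h_{3\eta}(Q)\ge\frac12n^{t/8}\ge e^{cn}$. □

### 4.2. The condition in Corollary 3.3

**Example 2.** *The unit ball.* Let $\mathcal M$ be the unit ball of $\mathbb R^m$. All its affinities are at least $e^{-2}$. A dataset of $n$ points therefore has $\lambda_1\ge e^{-2}n$, and so $\rho_\delta(\mathcal M)\le e^2/\delta$ in every dimension.

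On the other hand, the kernel matrix of an orthonormal basis has all its eigenvalues at least $1-e^{-1}$. It follows that
$$
b_{3/10}(\mathcal M)\ge r_{3/10}(\mathcal M)\ge m/2 .
$$
Thus no dimension-free inverse theorem holds under the hypothesis $\rho_\delta\le e^2/\delta$. For fixed $\eta$, the hypothesis of Corollary 3.3 is optimal up to a constant factor.

### 4.3. Discussion

The results also apply to the Gaussian convolution operator of a probability measure $\mu$ on $\mathcal M$. Suppose that its eigenvalues after the first $s$ sum to at most $\eta^4$. Then the mean squared distance of $\Phi(x)$ from some $s$-dimensional subspace is at most $\eta^4$. By Markov's inequality, a compact subset of measure at least $1-\eta^2$ has uniform rank at most $s$ at accuracy $\eta$. Theorem 3.1 applies to this subset.

A gap remains in the dimension-free problem. At a fixed accuracy, Example 1 shows that $\log b_{3\eta}$ can be as large as $cL\log L/\log\log L$, while Theorem 3.1 gives $CL^{3/2}$. We have not proved a bound $L^{1+o(1)}$ in this regime. One obstacle is that Proposition 3.8 requires $\theta^2$ to be at least of order $\sqrt L$. Below that scale, a single differentiation may lose more than the penalty can control.

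The covers constructed here are existential, and we make no claim about the time needed to find them.

## 5. Conclusion

Cover-based bounds were introduced to deduce low Gaussian rank from local low-dimensionality. We proved that the implication can be reversed for arbitrary compact sets. A low-rank approximation of the kernel yields a box-cover that certifies the rank with a quasi-polynomial loss, independently of the ambient dimension. The loss is nearly polynomial when the accuracy is polynomially small in the rank. At a fixed accuracy in $\mathbb R^m$, the worst-case exponent of the loss has the exact order $\log m/\log\log m$.
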